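\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the Number of EF1 Allocations \\for Two Agents: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Envy-freeness up to one item (EF1) is a widely used fairness requirement for indivisible items.
Suksompong showed that two agents with monotonic valuations over $m\geq 1$ items always have at least $2\binom{m-1}{\lfloor m/2\rfloor}$ EF1 allocations, and that this bound is tight.
His proof rests on the vertex isoperimetric inequality on the hypercube and a theorem of Bj\"orner on Sperner families.
We give a short, self-contained proof that treats even and odd $m$ together.
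Its only tool is the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution.
\end{abstract}

\section{Introduction}

When two people share a collection of indivisible items, it may be unavoidable that one of them prefers what the other receives.
A common remedy is to ask for \emph{envy-freeness up to one item (EF1)}, which tolerates envy provided that it disappears once a suitable item is left out of the envied bundle.
For monotonic valuations, this requirement can always be met \citep{LiptonMaMo04}.

\citet{Suksompong20} showed that two agents with such valuations can meet it in exponentially many ways, and his main theorem determines the exact minimum.\footnote{The same paper shows by a brief argument that the corresponding minimum for the stronger notion EFX is $2$. We do not revisit that result.}
His proof counts the partitions in which an agent would accept either part, and converts them into allocations by cut-and-choose.
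The count uses Harper's vertex isoperimetric inequality.
When the number of items is odd, it also needs a theorem of \citet{Bjorner86} on Sperner families and an induction on binomial representations.

We instead count the bundles that an agent rejects, and take a union bound over the two agents.
Any two bundles rejected by the same agent leave at least two items uncovered.\footnote{This observation is not new. It restates the claim of \citet{Suksompong20} that ``too small'' and ``too large'' bundles have Hamming distance at least $2$, and for balanced allocations it underlies the Kneser graph argument of \citet{KyropoulouSuVo19}.}
The estimate that we need is therefore a classical one: after taking complements, it is the case $t=2$ of the theorem of \citet{Katona64} on $t$-intersecting families.
Quoting that theorem would only move the difficulty elsewhere, since its standard proofs take some work:
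\begin{itemize}
\item Katona's proof first establishes an inequality for shadows of intersecting families, and then applies it one level at a time. In one of the two parity cases, it also calls on the Erd\H{o}s--Ko--Rado theorem.
\item The shifting proof first reduces to compressed families, and then runs an induction that passes from $t$ to $t-1$ and $t+1$, so that all values of $t$ must be handled together \citep[see][Thm.~2.4]{Ellis21}. \citet{AhlswedeKh05} discuss several combinatorial proofs.
\item \citet{HuangKlPo20} give a spectral proof of Kleitman's diameter theorem, which implies Katona's theorem. They express the eigenvalues of a suitable matrix through Krawtchouk polynomials, find their signs using generating functions, and apply Cvetkovi\'c's inertia bound.
\end{itemize}

In this note, we prove the estimate from scratch, by showing that a single sum would otherwise be both positive and zero.
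No compression, induction, eigenvalue computation, or distinction between parities is required.
Two earlier ideas go into the argument.
The closest work is that of \citet{HuangKlPo20}: our dimension count is the principle behind the inertia bound that they use, but we apply it to a different quadratic form, which is diagonal from the outset and whose signs can be read off.
The device of making a polynomial vanish where a sign is wrong, squaring it, and summing against parity comes from the work of \citet{AspnesBeFu94} on voting polynomials.
Where they use the monomials of low degree, we use one monomial for each rejected bundle.

\section{The Bound}

Let $M=\{1,\dots,m\}$ be the set of items, where $m\geq 1$, and put $s=\lfloor m/2\rfloor$.
Subsets of $M$ are called \emph{bundles}.
Each of the two agents has her own real-valued valuation $u$ on bundles, which is \emph{monotonic}: $u(A)\leq u(B)$ whenever $A\subseteq B$.
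She regards a bundle $A$ as \emph{EF1} if $u(A)\geq u(M\setminus A)$, or if $u(A)\geq u(M\setminus(A\cup\{j\}))$ for some $j\in M\setminus A$.
Otherwise we say that she \emph{rejects} $A$.
Thus she rejects $A$ exactly when
\begin{equation}
\label{eq:reject}
u(A)<u\bigl(M\setminus(A\cup\{j\})\bigr)\qquad\text{for every } j\in M.
\end{equation}
An \emph{allocation} gives some bundle to the first agent and its complement to the second.
It is EF1 if neither agent rejects her own bundle.

\begin{theorem}[\citealp{Suksompong20}]
\label{thm:EF1}
Any two agents with monotonic valuations over $m\geq 1$ items have at least
\[
2\binom{m-1}{s}=
\begin{cases}
\dbinom{m}{m/2} & \text{for even } m,\\[3mm]
2\dbinom{m-1}{(m-1)/2} & \text{for odd } m
\end{cases}
\]
EF1 allocations.
For every $m$, there are monotonic valuations with exactly this many.
\end{theorem}

We begin with the estimate on set systems mentioned in the introduction.

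\begin{lemma}
\label{lem:count}
Let $\mathcal{F}$ be a family of bundles such that $A\cup B\cup\{j\}\neq M$ for all $A,B\in\mathcal{F}$ (possibly equal) and all $j\in M$.
Then $|\mathcal{F}|\leq 2^{m-1}-\binom{m-1}{s}$.
\end{lemma}

\begin{proof}
For $x\in\{0,1\}^m$, write $|x|=x_1+\dots+x_m$ and define the weight
\[
w(x)=(-1)^{|x|-s}\,(2s+1-2|x|).
\]
As $|x|$ increases, the weights run through $\dots,5,-3,1,1,-3,5,\dots$, with the two $1$'s at $|x|=s$ and $|x|=s+1$.
Split the cube into the $2^{m-1}$ pairs $\{(y,0),(y,1)\}$, where $y\in\{0,1\}^{m-1}$.
A pair has no point of negative weight if $|y|=s$, and exactly one otherwise.
Hence exactly $2^{m-1}-\binom{m-1}{s}$ points have negative weight.

Suppose that $|\mathcal{F}|$ exceeds this number.
Then there are real numbers $c_A$, not all zero, such that the polynomial
\[
p(x)=\sum_{A\in\mathcal{F}}c_A\prod_{i\in A}x_i
\]
vanishes at every point of negative weight, because this is a homogeneous linear system with more unknowns than equations.
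The polynomial does not vanish on the whole cube: if $A$ is a smallest set with $c_A\neq 0$, its value at the indicator vector of $A$ is $c_A$.
Since no weight is zero, it follows that
\begin{equation}
\label{eq:sum}
\sum_{x\in\{0,1\}^m}(-1)^{|x|-s}\,(2s+1-2|x|)\,p(x)^2>0.
\end{equation}

Now expand $(2s+1-2x_1-\dots-2x_m)\,p(x)^2$ into monomials.
Each monomial involves only variables indexed by some set $A\cup B\cup\{j\}$ with $A,B\in\mathcal{F}$ and $j\in M$, so it omits some variable $x_k$.
Flipping $x_k$ preserves the value of the monomial and reverses the sign $(-1)^{|x|-s}$.
Every monomial therefore contributes $0$ to the sum in~\eqref{eq:sum}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EF1}]
For tightness, let both agents have the valuation $u(A)=|A\cap\{1,\dots,2s\}|$.
An uneven split of the first $2s$ items creates a gap of at least $2$, so an allocation is EF1 exactly when it splits these items evenly.
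There are $2^{m-2s}\binom{2s}{s}$ such allocations, which is the stated number.

For the lower bound, suppose that an agent with valuation $u$ rejects both $A$ and $B$, and let $j\in M$.
If $A\cup B\cup\{j\}=M$, then \eqref{eq:reject} and monotonicity give
\[
u(A)<u\bigl(M\setminus(A\cup\{j\})\bigr)\leq u(B),
\]
and symmetrically $u(B)<u(A)$, which is absurd.
So Lemma~\ref{lem:count} applies to the bundles that she rejects.
Each agent thus rules out at most $2^{m-1}-\binom{m-1}{s}$ of the $2^m$ allocations, and at least $2\binom{m-1}{s}$ allocations remain.
\end{proof}

\begin{remark}
The same bound holds for two agents with arbitrary, possibly non-monotonic valuations, provided that EF1 allows the removed item to come from either bundle; the existence of one such allocation is due to \citet{BercziBeBo24}.
Under this definition, a rejected bundle $A$ satisfies $u(A\setminus\{j\})<u(M\setminus(A\cup\{j\}))$ for every $j\in M$.
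If an agent rejects $A$ and $B$ and $(A\triangle B)\cup\{j\}=M$, then $A\setminus\{j\}$ and $B\setminus\{j\}$ partition $M\setminus\{j\}$, and each is worth less to her than the other.
Hence $(A\triangle B)\cup\{j\}\neq M$.
Now repeat the proof of Lemma~\ref{lem:count} with $\chi_A(x)=\prod_{i\in A}(-1)^{x_i}$ in place of $\prod_{i\in A}x_i$.
These functions are pairwise orthogonal on the cube, so $p$ is not identically zero and \eqref{eq:sum} holds.
Since $\chi_A\chi_B=\chi_{A\triangle B}$, each term of the expansion is again independent of some coordinate, and the sum is $0$.
The union bound is unchanged.
\end{remark}

\end{document}
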